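\documentclass[1p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Vc}{\mathcal V}
\newcommand{\K}{\mathsf K}
\newcommand{\one}{\mathbf 1}
\newcommand{\tw}{\widetilde w}
\newcommand{\tb}{\widetilde b}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}
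\DeclareMathOperator{\id}{id}

\begin{document}
\begin{frontmatter}

\title{A Bracket Condition for Coupled Forward--Backward Systems with Jumps and a Scalar Backward Variable: Almost-Everywhere Uniqueness of the Value and Yosida Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a forward--backward system in which a scalar backward variable enters the drift of a $d$-dimensional forward state. The noise is a square-integrable L\'evy process acting through smooth, possibly degenerate vector fields, with jump maps whose differentials are close to the identity. The coefficients are bounded and Lipschitz, and the backward equation carries a bounded subdifferential source whose interface is shifted by a deterministic measurable control. Suppose that the fields driven by the infinite-variation directions of the noise satisfy H\"ormander's bracket condition. We prove that, on every time horizon and from almost every initial state, all weak solutions have the same initial value, and that the Yosida approximation of this value converges with order one in $L^1_{\rm loc}$. No ellipticity, monotone coupling or smallness is needed. If the feedback is uniformly increasing and affects one coordinate only, and the source is nondecreasing in that coordinate, the solution from these states is strong and pathwise unique. For additive noise the condition says that every projection has infinite variation; it is then also necessary, and the exceptional states have dimension at most $d-1$. Exceptional states do occur, both for a hypoelliptic diffusion and for a planar pure-jump noise.
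\end{abstract}

\end{frontmatter}

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

Let $T>0$, let $L$ be a L\'evy process in $\R^m$, and let $(t,x)\in[0,T]\times\R^d$. The forward state $X$ and the scalar backward variable $Y$ are required to satisfy
\begin{align}
X_s&=x+\int_t^s b(\tau,X_\tau,Y_\tau)\,d\tau+\int_t^s\sigma(X_{\tau-})\,dL_\tau,\label{eq:F}\\
Y_s&=\E\Bigl[g(X_T)+\int_s^Tf(\tau,X_\tau,Y_\tau)\,d\tau+\K_T-\K_s\Bigm|\Fc_s\Bigr],\qquad s\in[t,T].\label{eq:B}
\end{align}
The cumulative source $\K$ is absolutely continuous, with
\begin{equation}
\dot\K_s\in\bigl\langle\varrho,\partial\phi(X_s+h(\alpha_s))\bigr\rangle.\label{eq:K}
\end{equation}
Here $\phi$ is convex, $\varrho\in\R^d$, and the control $\alpha$ moves the set on which $\partial\phi$ is multivalued.

Sources of this kind are studied by Kayembe Tshiswaka, Mabela Matendo, Kabengele Mpunga and Bosonga Bofeki in \cite{KMKB}; see also \cite{KMKB2}. In \cite{KMKB} the forward equation does not depend on $Y$. The analysis rests on the fact that a Brownian noise which is nondegenerate in the normal direction carries the state across the interface. Full coupling, pure-jump noise and rough interfaces are left open there.

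Once $Y$ enters the drift, the system creates interfaces of its own. Without noise, and with $d=1$, $b=y$, $f=\varrho=0$, it reduces to $Y_t=g(x+(T-t)Y_t)$. On long horizons this equation may have several roots, and the largest root jumps as $x$ varies. The location of such a jump is not known in advance. The question is which noises remove all these interfaces, and with them the ambiguity of $Y_t$. We show that it is enough to discard the directions in which $L$ has finite variation and to impose H\"ormander's condition \cite{Hormander} on the remaining vector fields.

Lipschitz systems are well posed on short horizons \cite{Antonelli}. On arbitrary horizons they are well posed under monotonicity or related structural conditions \cite{PengWu,MWZZ}; see \cite{FengGarry} for a recent result with jumps. Without such conditions, the closest earlier results fall into three groups.

The first concerns elliptic Brownian noise, which restores well-posedness by the theorems of Ma, Protter and Yong \cite{MPY} and Delarue \cite{Delarue}. These rest on a gradient bound for the decoupling field $u$, where $Y_s=u(s,X_s)$. For degenerate Brownian noise, Antonelli and Pascucci \cite{AP} work locally in time, and Carmona and Delarue \cite{CDsing} use a monotone feedback. Along a bracket of length $k$, Brownian noise moves the state by about $\delta^{k/2}$ in time $\delta$. For $k\ge3$ this is less than the drift does, and we shall see that no gradient bound holds in general.

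The second group concerns jumps. Zhang \cite{Zhang} obtains global solutions for stable-like noise of index greater than one. For the one-dimensional Burgers equation with a symmetric, regular, monotone jump kernel, Dabkowski, Kiselev, Silvestre and Vicol \cite{DKSV} prove that global regularity holds exactly when the jumps have infinite variation. The idea that infinite variation is the threshold comes from their theorem. Here the L\'evy measure may be asymmetric, anisotropic and singular, and in the plane infinite variation in every direction turns out not to prevent discontinuities.

Third, entropy solutions of the associated convection--diffusion equations are unique for degenerate local and nonlocal diffusions \cite{ChenPerthame,CifaniJakobsen}. This does not decide uniqueness for \eqref{eq:F}--\eqref{eq:K}, as the noiseless example shows. What the system provides, as in Ma, Zhang and Zheng \cite{MZZ}, is a largest and a smallest value, which are discontinuous sub- and supersolutions in the viscosity sense. Our main task is to show that they also satisfy integral inequalities. The argument runs as follows:
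\[
\begin{gathered}
\text{a variance bound for the extremal value}\\[-1mm]
\Downarrow\\[-1mm]
\text{its interfaces are tangent to the noise, hence to all brackets}\\[-1mm]
\Downarrow\\[-1mm]
\text{its interfaces are negligible, and an $L^1$ estimate holds.}
\end{gathered}
\]
Under the assumptions of Section~\ref{sec:frame}, including the bracket condition, we prove:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item for every $t$ and almost every $x$, the value $Y_t$ is unique, and its Yosida error is $O(\lambda)$ in $L^1_{\rm loc}(dx)$, with no regularity of the deterministic shift;
\item for a uniformly increasing feedback on one coordinate and a source nondecreasing in that coordinate, the whole solution from these states is strong and unique;
\item for additive noise the condition cannot be weakened, and the exceptional set has dimension at most $d-1$;
\item the exceptional set can be nonempty, for continuous and for pure-jump noise.
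\end{enumerate}
To our knowledge, (i) is new already for Brownian noise with $\varrho=0$.

The restrictions are as follows. The variable $Y$ is scalar and enters the forward equation through the drift only. The data are bounded and deterministic, and $f$ does not involve the martingale integrands. Outside the class in (ii) we prove uniqueness of $Y_t$, not of the trajectory. We also drop the law dependence of \cite{KMKB}, since with it even elliptic noise does not give uniqueness \cite{CDmf}. Section~\ref{sec:ext} constructs the extremal values, Section~\ref{sec:int} studies their interfaces, Section~\ref{sec:uni} proves uniqueness, Section~\ref{sec:sharp} contains the counterexamples, and Section~\ref{sec:conc} concludes.

\section{L\'evy Framework and Main Results}\label{sec:frame}

\subsection{Noise and coefficients}

The process $L$ is a centered, square-integrable L\'evy process in $\R^m$, with Gaussian covariance $\Sigma$ and L\'evy measure $\Pi$. Either may vanish. The vectors $v$ for which $\langle v,L\rangle$ has finite variation form the subspace
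\[
\Vc_{\rm fv}=\Bigl\{v\in\R^m:\ \Sigma v=0,\ \int_{|e|\le1}|\langle v,e\rangle|\,\Pi(de)<\infty\Bigr\}.
\]
Set $\Vc=\Vc_{\rm fv}^\perp$. For a standard Brownian motion, $\Vc=\R^m$. Matrix norms are operator norms, $B_r(z)$ is the closed ball, and $C$ is a constant that may change between occurrences.

\begin{hypothesis}[Noise coefficient]\label{HN}
The map $\sigma:\R^d\to\R^{d\times m}$ is smooth and bounded, with bounded derivatives of all orders. For $e$ in the support of $\Pi$, we have $|D(\sigma e)|\le1/2$, and each higher derivative of $x\mapsto\sigma(x)e$ is bounded uniformly in $e$.
\end{hypothesis}

The second sentence is automatic when the jumps are absent or enter additively.

\begin{hypothesis}[Data]\label{HD}
The functions $b$, $f$, $g$ are deterministic, Borel, bounded, and Lipschitz in $(x,y)$ uniformly in time. The function $\phi$ is convex and Lipschitz. The shift $H_s=h(\alpha_s)$ is deterministic and Borel.
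\end{hypothesis}

We fix $M\ge1$ that bounds $|b|$ and all these Lipschitz constants, and set
\[
M_f=\|f\|_\infty+|\varrho|\Lip\phi,\qquad C_0=\|g\|_\infty+TM_f.
\]

\begin{hypothesis}[Bracket condition]\label{HH}
The vector fields $\sigma(\cdot)v$, $v\in\Vc$, and their iterated Lie brackets span $\R^d$ at every point.
\end{hypothesis}

For constant $\sigma$ this says that $\langle n,\sigma L\rangle$ has infinite variation for every $n\ne0$.

\begin{definition}[Solutions and exceptional states]
A \emph{solution} from $(t,x)$ consists of a filtered space with the usual conditions, on which $L$ is a L\'evy process relative to the filtration, and adapted c\`adl\`ag processes $(X,Y,\K)$ satisfying \eqref{eq:F}--\eqref{eq:K}, with $\K_t=0$. A \emph{$\lambda$-regularized solution} is defined in the same way, with $\partial\phi$ replaced by its Yosida approximation $\nabla\phi_\lambda$. The state $x$ is \emph{exceptional} at time $t$ if there is no number $y$ such that $Y_t=y$ a.s.\ for every solution from $(t,x)$. The set of these states is denoted by $\Ec_t$.
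\end{definition}

Every solution satisfies $|Y|\le C_0$.

\subsection{Statements}

\begin{theorem}[Uniqueness of the value and Yosida rate]\label{thm:main}
Under Assumptions~\ref{HN}--\ref{HH}, solutions and regularized solutions exist from every $(t,x)$, and the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item For every $t\in[0,T]$, the set $\Ec_t$ has Lebesgue measure zero.
\item For $0<\lambda\le1/M$, the values at time $t$ of all solutions and all $\lambda$-regularized solutions from $(t,x)$ lie a.s.\ in one deterministic interval. Its length $e_\lambda(t,x)$ is Borel and satisfies
\[
\sup_{t\le T}\ \sup_{z\in\R^d}\int_{B_1(z)}e_\lambda(t,x)\,dx\le C\lambda,
\]
with $C$ independent of $\lambda$ and of the shift $H$.
\item If $\sigma$ is constant, $\Ec_t$ has $\sigma$-finite $(d-1)$-dimensional Hausdorff measure.
\end{enumerate}
\end{theorem}

\begin{hypothesis}[Feedback on one coordinate]\label{HS}
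Write $x=(x',x_d)$. The first $d-1$ components of $b$ depend only on $(s,x')$, and the first $d-1$ rows of $\sigma$ only on $x'$. For some $c>0$,
\[
b_d(s,x,y)-b_d(s,x,y')\ge c(y-y'),\qquad -C_0\le y'\le y\le C_0.
\]
The maximum and the minimum of $\langle\varrho,\partial\phi(x)\rangle$ are nondecreasing in $x_d$.
\end{hypothesis}

Nothing is added on $f$ and $g$. The last condition holds if $\varrho_d\ge0$ and $\phi$ is a sum of functions of one coordinate, such as the piecewise linear part of the loss-aversion prototype in \cite{KMKB}.

\begin{theorem}[Strong well-posedness]\label{thm:strong}
Under Assumptions~\ref{HN}--\ref{HH} and~\ref{HS}, let $x\notin\Ec_t$. On every stochastic basis carrying $L$ there is exactly one solution from $(t,x)$. It is adapted to the completed filtration of $(L_s-L_t)_{s\ge t}$. The set on the right of \eqref{eq:K} is a singleton $ds\otimes P$-a.e., so the solution also solves the system with the minimal-norm selection of $\partial\phi$.
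\end{theorem}

\begin{theorem}[Sharpness]\label{thm:sharp}
In each of the following cases there are data satisfying Assumption~\ref{HD}, with $T=1$ and $f=\varrho=0$, for which the stated conclusion holds.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item If $\sigma$ is constant and Assumption~\ref{HH} fails, then $\Ec_0$ has nonempty interior.
\item If $L$ is a planar Brownian motion and $\sigma(x)=\operatorname{diag}(1,\sin^2x_1)$, then $\Ec_t\ne\emptyset$ for some $t$.
\item For $\sigma=I_2$ and a suitable symmetric pure-jump process $L$ with $\Vc=\R^2$, we have $\Ec_t\ne\emptyset$ for some $t$.
\end{enumerate}
In (b) and (c), Assumptions~\ref{HN}, \ref{HH} and~\ref{HS} hold.
\end{theorem}

\section{Weak Solutions and Extremal Values}\label{sec:ext}

This section uses Assumptions~\ref{HN} and~\ref{HD} only. Its compactness method is standard; compare \cite{AntonelliMa,MZZ}.

To treat the exact and regularized systems together, we allow an error $\eta\in[0,1]$. Set
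\begin{align*}
a^+_\eta(x)&=\eta+\max\{\langle\varrho,\gamma\rangle:\gamma\in\partial\phi(B_\eta(x))\},\\
a^-_\eta(x)&=-\eta+\min\{\langle\varrho,\gamma\rangle:\gamma\in\partial\phi(B_\eta(x))\},
\end{align*}
and $f_\eta^\pm(s,x,y)=f(s,x,y)+a_\eta^\pm(x+H_s)$. Since $\partial\phi$ is bounded with closed graph, $a^+$ is upper and $a^-$ is lower semicontinuous in $(\eta,x)$.

An \emph{$\eta$-solution} from $(t,x)$ is a pair satisfying \eqref{eq:F} and
\begin{equation}
Y_s=\E\Bigl[\zeta+\int_s^TF_\tau\,d\tau\Bigm|\Fc_s\Bigr],\label{eq:eta}
\end{equation}
where $\zeta$ is $\Fc_T$-measurable, $F$ is progressive, and
\[
|\zeta-g(X_T)|\le\eta,\qquad f_\eta^-(s,X_s,Y_s)\le F_s\le f^+_\eta(s,X_s,Y_s)\quad ds\otimes P\text{-a.e.}
\]
The $0$-solutions are the solutions. Since $\nabla\phi_\lambda(x)\in\partial\phi(x-\lambda\nabla\phi_\lambda(x))$, a $\lambda$-regularized solution is an $M\lambda$-solution.

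\begin{lemma}[Compactness]\label{lem:comp}
Let $t_n\to t$ and $\eta_n\to\eta$. On a basis depending on $n$, let
\[
X^n_s=J^n_s+\int_{t_n}^s\sigma(X^n_{\tau-})\,dL_\tau,\qquad s\in[t_n,T],
\]
with $J^n$ adapted and c\`adl\`ag, and let $Y^n$ satisfy \eqref{eq:eta} with uniformly bounded $\zeta^n,F^n$. Suppose that
\begin{gather*}
\sup_s\Bigl|J^n_s-x-\int_{t_n}^sb(\tau,X^n_\tau,Y^n_\tau)\,d\tau\Bigr|,\qquad
\bigl(|\zeta^n-g(X_T^n)|-\eta_n\bigr)_+,\\
\int_{t_n}^T\dist\bigl(F^n_s,[f^-_{\eta_n},f^+_{\eta_n}](s,X^n_s,Y^n_s)\bigr)\,ds
\end{gather*}
tend to zero in probability. Then a subsequence of $(X^n,Y^n)$ converges in law, in the product of the Skorokhod space and $L^2(0,T)$, to an $\eta$-solution from $(t,x)$. Along it, $\E Y^n_{t_n}\to\E Y_t$.
\end{lemma}

\begin{proof}
Put $B^n=\int_{t_n}^\cdot b(\tau,X^n_\tau,Y^n_\tau)d\tau$, $A^n=\int_{t_n}^\cdot F^n_\tau d\tau$ and $L^n=L-L_{t_n}$. Before $t_n$, extend these processes and $Y^n$ by zero, and $X^n,J^n$ by constants. The paths of $B^n$ and $A^n$ are uniformly Lipschitz. Since $Y^n+A^n$ is a bounded martingale after $t_n$, orthogonality of increments gives
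\[
\E\int_0^{T-\delta}|Y^n_{s+\delta}-Y^n_s|^2ds\le C\delta.
\]
Thus $\E\|Y^n\|^2_{H^{1/4}(0,T)}\le C$, and $(Y^n)$ is tight in $L^2(0,T)$. Take a subsequence along which $(L^n,B^n,A^n,Y^n,\zeta^n)$ converges in law to $(L,B,A,Y,\zeta)$.

Solutions of a Lipschitz equation driven by $L^2$-bounded martingales converge in law together with their inputs \cite[Theorem~5.4]{KurtzProtter}. So along a further subsequence $X^n$ converges jointly to the solution of $X=x+B+\int\sigma(X_-)dL$. In a Skorokhod representation we obtain $B=\int_t^\cdot b(\tau,X_\tau,Y_\tau)d\tau$ and $|\zeta-g(X_T)|\le\eta$. Fatou's lemma on each time interval shows that $F=\dot A$ lies between $f^-_\eta(\cdot,X,Y)$ and $f^+_\eta(\cdot,X,Y)$.

Let $t<s<s+\delta<T$, and let $\Lambda$ be a bounded continuous function of the paths of $L^n,B^n,A^n,\int Y^n$ up to time $s$. For large $n$, $\Lambda$ is independent of the increments of $L^n$ after $s$, and
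\[
\E\Bigl[\Lambda\Bigl(\zeta^n+A^n_T-\frac1\delta\int_s^{s+\delta}(Y^n_\tau+A^n_\tau)\,d\tau\Bigr)\Bigr]=0.
\]
Both properties pass to the limit. Take the usual augmentation of the filtration generated by $L,B,A,\int Y$, with $\zeta$ added at time $T$. Then $L$ is a L\'evy process for it. Letting $\delta\downarrow0$ gives $Y_s+A_s=\E[\zeta+A_T|\Fc_s]$ for a.e.\ $s$, so $Y$ has a c\`adl\`ag version satisfying \eqref{eq:eta}. Finally, $\E Y^n_{t_n}=\E[\zeta^n+A^n_T]\to\E Y_t$.
\end{proof}

\begin{lemma}[Existence and extremal values]\label{lem:ext}
Solutions and regularized solutions exist from every $(t,x)$. Among the $\eta$-solutions from $(t,x)$, the quantity $\E Y_t$ has a maximum $u^+_\eta(t,x)$ and a minimum $u^-_\eta(t,x)$. The function $u_\eta^+$ is upper semicontinuous, $u_\eta^-$ is lower semicontinuous, and every $\eta$-solution satisfies
\begin{equation}
u^-_\eta(s,X_s)\le Y_s\le u^+_\eta(s,X_s)\quad\text{a.s.},\qquad s\in[t,T].\label{eq:sand}
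\end{equation}
In particular, a maximizer has $Y_t=u^+_\eta(t,x)$ a.s., and $\Ec_t=\{u_0^+(t,\cdot)>u_0^-(t,\cdot)\}$.
\end{lemma}

\begin{proof}
\emph{Step 1: existence.}
Suppose first that $\varrho=0$. Take a uniform grid $t=t_0<\dots<t_n=T$. Let $X^{k,x,y}$ solve the forward equation on $[t_k,t_{k+1}]$ from $x$ with the frozen drift $b(\cdot,x,y)$. Let $G_k$ be independent centered Gaussian vectors with covariance $n^{-4}I$, independent of $L$. Set $u_n=g$, and let $u_k(x)$ be the least root $y$ of
\[
y=\E\,u_{k+1}\bigl(X^{k,x,y}_{t_{k+1}}+G_k\bigr)+\int_{t_k}^{t_{k+1}}f(s,x,y)\,ds.
\]
The right side is bounded and, thanks to $G_k$, continuous in $(x,y)$. Hence $u_k$ is well defined and Borel.

Build $X^n$ by freezing $(x,y)=(X^n_{t_k},u_k(X^n_{t_k}))$ on each step and adding $G_k$ at time $t_{k+1}$. Define $Y^n$ by \eqref{eq:eta}, with $\zeta^n=g(X^n_T)$ and the frozen generator. Then $Y^n_{t_k}=u_k(X^n_{t_k})$ and
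\[
\sum_k\E\int_{t_k}^{t_{k+1}}\bigl(|X^n_s-X^n_{t_k}|^2+|Y^n_s-Y^n_{t_k}|^2\bigr)ds\le C/n.
\]
Lemma~\ref{lem:comp} yields a solution. The regularized source is Lipschitz and can be included in $f$, so regularized solutions exist for any $\varrho$. Lemma~\ref{lem:comp} with $\eta_n=M\lambda_n\to0$ then yields a solution for any $\varrho$.

\emph{Step 2: extremal values.}
Attainment and semicontinuity follow from Lemma~\ref{lem:comp}. Let $(x',y')$ belong to the support of the law of $(X_s,Y_s)$. Condition on the $\Fc_s$-event that $(X_s,Y_s)$ is within $1/n$ of $(x',y')$, and apply Lemma~\ref{lem:comp} on $[s,T]$. We obtain an $\eta$-solution from $(s,x')$ with mean initial value $y'$. This proves \eqref{eq:sand}.
\end{proof}

\section{Interfaces of the Extremal Value}\label{sec:int}

From now until the end of Section~\ref{sec:uni}, Assumptions~\ref{HN}--\ref{HH} are in force. Fix $\eta\in[0,1]$ and write $w=u_\eta^+$. Then $|w|\le C_1:=C_0+1+T$.

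\subsection{The flow of the noise}

Let $\Phi_{t,s}$ be the flow of $dX=\sigma(X_-)dL$. Under Assumption~\ref{HN} it consists of smooth diffeomorphisms of $\R^d$, is c\`adl\`ag in $s$, and has independent stationary increments \cite{FujiwaraKunita,Kunita}. For $z\in\R^d$, set
\[
N=N(t,z)=\sup_{t\le s\le T}\ \sup_{B_4(z)}\bigl(1+|D\Phi_{t,s}|+|(D\Phi_{t,s})^{-1}|+|D^2\Phi_{t,s}|\bigr).
\]
For every $p<\infty$ and every ball $B$,
\begin{equation}
\begin{gathered}
\sup_{t,z}\E N^p<\infty,\qquad \E\|\Phi_{0,\delta}-\id\|_{C^1(B)}^2\le C_B\,\delta,\\
\E|\Phi_{0,\delta}(x)-x-\sigma(x)L_\delta|^2\le C\delta^2.
\end{gathered}\label{eq:flow}
\end{equation}
Indeed, $D\Phi$, $(D\Phi)^{-1}$ and their derivatives solve a triangular system of linear equations whose jump coefficients are bounded by $C(1\wedge|e|)$. The $L^p$ inequality for Poisson integrals and Gronwall's lemma bound their moments uniformly in the starting point. Sobolev's embedding gives the first bound, and It\^o's isometry then gives the other two.

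\paragraph{The one-step inequality.}
Fix $s\in[t,T)$, the noise up to time $s$, and a point $\xi^*$. On an auxiliary basis, take a maximizing $\eta$-solution from $(s,\Phi_{t,s}(\xi^*))$, and continue the flow $\Phi_{t,\cdot}$ after time $s$ with its noise. The process $\xi_\tau=\Phi_{t,\tau}^{-1}(X_\tau)$ solves
\begin{equation}
\dot\xi_\tau=D\Phi_{t,\tau}(\xi_\tau)^{-1}b(\tau,X_\tau,Y_\tau),\qquad\xi_s=\xi^*.\label{eq:ode}
\end{equation}
This is the usual variation of constants: by the generalized It\^o formula \cite{Kunita}, the image under the flow of the solution of \eqref{eq:ode} solves the same equation as $X$. If $\xi^*\in B_2(z)$, then
\begin{equation}
|\xi_{s+\delta}-\xi^*|\le MN\delta\quad\text{whenever }MN\delta\le1.\label{eq:speed}
\end{equation}
By Lemma~\ref{lem:ext},
\begin{equation}
w(s,\Phi_{t,s}(\xi^*))\le\E\Bigl[w\bigl(s+\delta,\Phi_{t,s+\delta}(\xi_{s+\delta})\bigr)+\int_s^{s+\delta}F_\tau\,d\tau\Bigr].\label{eq:step}
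\end{equation}
We shall always bound the right side by the expectation of a functional of the noise alone. That expectation equals the conditional expectation $\E_s$ given the original noise up to time $s$. No measurable selection of maximizers is therefore needed.

\subsection{A variance bound}

For a smooth diffeomorphism $\Phi$ and $r\ge0$, define
\[
w^r(s,\Phi,\xi)=\max_{|\xi'-\xi|\le r}w(s,\Phi(\xi')).
\]
By upper semicontinuity, $r\mapsto w^r$ is nondecreasing and right-continuous. A jump in $r$ means that two different level sets of $w(s,\Phi(\cdot))$ are at the same distance from $\xi$. This is the sense in which $w$ has an interface. Set
\[
v_\delta(s,\Phi,\xi)=\int_0^1\Var\bigl[w^r(s,\Phi_{0,\delta}\circ\Phi,\xi)\bigr]\,dr,
\]
where $\Phi$ is held fixed in the variance.

\begin{lemma}[Finite variance rate]\label{lem:var}
For a.e.\ $s\in(0,T)$ there is a smooth diffeomorphism $\Phi$ such that
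\begin{equation}
\liminf_{j\to\infty}2^jv_{2^{-j}}(s,\Phi,\xi)<\infty\quad\text{for a.e.\ }\xi\in\R^d.\label{eq:var}
\end{equation}
\end{lemma}

\begin{proof}
Fix $t,\xi$. Put $R^r_s=C_1+w^r(s,\Phi_{t,s},\xi)\in[0,2C_1]$ and $\theta=MN(t,\xi)\delta$. For $r\le1$, apply \eqref{eq:speed} and \eqref{eq:step} at a point $\xi^*$ realizing the maximum in $w^r$:
\[
R_s^r\le\E_s\bigl[R^{r+(\theta\wedge1)}_{s+\delta}+2C_1\one_{\{\theta>1\}}\bigr]+C\delta.
\]
Monotonicity in $r$ gives $\int_0^1(R_{s+\delta}^{r+(\theta\wedge1)}-R_{s+\delta}^r)\,dr\le2C_1\theta$. Hence
\[
\E\int_0^1\bigl(R^r_s-\E_sR^r_{s+\delta}\bigr)_+dr\le C\delta.
\]
The conditional variance of $R^r_{s+\delta}$ is $\E_s(R^r_{s+\delta})^2-(\E_sR^r_{s+\delta})^2$. Since $0\le R\le2C_1$,
\[
\E\,v_\delta(s+\delta,\Phi_{t,s},\xi)\le\E\int_0^1\bigl((R^r_{s+\delta})^2-(R^r_s)^2\bigr)dr+C\delta.
\]
The integral of the right side over $s\in(t,T-\delta)$ telescopes and is at most $C\delta$. Now integrate over $t$, and use that $\Phi_{t,s}$ has the law of $\Phi_{0,s-t}$:
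\[
\int_\delta^T\int_0^{s-\delta}\E\,v_\delta(s,\Phi_{0,\tau},\xi)\,d\tau\,ds\le C\delta.
\]
By Fatou's lemma, the lower limit in \eqref{eq:var} is finite with $\Phi=\Phi_{0,\tau}(\omega)$ for a.e.\ $(s,\tau,\omega,\xi)$. Fubini's theorem concludes.
\end{proof}

\subsection{Tangency and brackets}

Let $G\subset\R^d$ be closed and nonempty. The function
\[
\chi(\xi)=\tfrac12\bigl(|\xi|^2-\dist(\xi,G)^2\bigr)=\sup_{a\in G}\bigl(\langle\xi,a\rangle-\tfrac12|a|^2\bigr)
\]
is convex, and every point of $G$ nearest to $\xi$ lies in $\partial\chi(\xi)$. By Alexandrov's theorem \cite{AlbertiAmbrosio}, almost every $\xi$ is \emph{regular} in the following sense: the nearest point $\pi(\xi)=\nabla\chi(\xi)$ is unique, $\chi$ has a second-order expansion at $\xi$, and $\partial\chi$ is differentiable at $\xi$ with a symmetric derivative $S$. At a regular point there is $c>0$ such that
\begin{equation}
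|\xi-a|^2\ge\dist(\xi,G)^2+c\,|a-\pi(\xi)|^2,\qquad a\in G.\label{eq:growth}
\end{equation}
To see this, choose $c$ so that $\chi(\xi+z)\le\chi(\xi)+\langle\pi(\xi),z\rangle+|z|^2/(2c)$ for all $z$. Bound the left side below by $\langle\xi+z,a\rangle-|a|^2/2$ and take $z=c(a-\pi(\xi))$.

The next lemma is an almost-everywhere form of the principle that fields tangent to a set have tangent brackets; compare Bony \cite{Bony} and Derridj \cite{Derridj}.

\begin{lemma}[Tangency passes to brackets]\label{lem:bracket}
Let $A\subset\R^d$ be measurable. The smooth vector fields $V$ such that $\langle\xi-\pi(\xi),V(\pi(\xi))\rangle=0$ for a.e.\ $\xi\in A$ form a Lie algebra.
\end{lemma}

\begin{proof}
Let $V,V'$ be two such fields and let $\xi$ be a regular density point of $A$. Put $p=\xi-\pi(\xi)$ and evaluate the fields at $\pi(\xi)$. The function $\langle\,\cdot-\pi,V(\pi)\rangle$ is differentiable at $\xi$ and vanishes on a set of density one there. Its gradient is therefore zero:
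\[
(I-S)V+S\,DV^{\top}p=0,\qquad\text{that is,}\qquad S(V-DV^\top p)=V.
\]
The same holds for $V'$. Since $S$ is symmetric,
\[
\langle V-DV^\top p,V'\rangle=\langle V'-DV'^\top p,V\rangle.
\]
This says $\langle p,DV'\,V-DV\,V'\rangle=0$.
\end{proof}

\begin{proposition}[Interfaces are negligible]\label{prop:nojump}
For a.e.\ $s\in(0,T)$ the following holds. For every smooth diffeomorphism $\Phi'$ and a.e.\ $\xi$, the function $r\mapsto w^r(s,\Phi',\xi)$ is continuous on $(0,\infty)$.
\end{proposition}

\begin{proof}
Take $s$ and $\Phi$ as in Lemma~\ref{lem:var}. For rationals $y<y'$, consider the closed sets
\[
G=\{w(s,\Phi(\cdot))\ge y\}\supset G'=\{w(s,\Phi(\cdot))\ge y'\}.
\]
We may assume $G'\ne\emptyset$. Let $A=\{\xi:0<\dist(\xi,G)=\dist(\xi,G')<1\}$. We show in Steps~1--3 that $A$ is null.

\emph{Step 1: first variation of the distance.}
Fix $\xi\in A$ that is regular for $G$ and satisfies \eqref{eq:var}. Constants in Steps~1 and~2 may depend on $\xi$ and $\Phi$. The point $\pi=\pi(\xi)$ belongs to $G'$, by uniqueness. Set
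\[
r_0=|\xi-\pi|,\qquad x^*=\Phi(\pi),\qquad\nu=D\Phi(\pi)^{-\top}(\xi-\pi)/r_0.
\]
Let $B$ be a ball containing $\Phi(B_3(\xi))$, let $\Psi$ be a smooth diffeomorphism, and put $\varepsilon=\|\Psi-\id\|_{C^1(B)}$. The level sets for $\Psi\circ\Phi$ are $\Xi(G)$ and $\Xi(G')$, where $\Xi=\Phi^{-1}\circ\Psi^{-1}\circ\Phi$. For small $\varepsilon$, both $\Xi$ and $\Xi^{-1}$ are within $C\varepsilon$ of the identity in $C^1(B_2(\xi))$, and
\[
\Xi(\pi)-\pi=-D\Phi(\pi)^{-1}(\Psi(x^*)-x^*)+O(\varepsilon^2).
\]
The points of $\Xi(G)$ nearest to $\xi$ come from $G\cap B_2(\xi)$. For $a$ in this set, \eqref{eq:growth} gives
\begin{align*}
|\xi-\Xi(a)|^2&\ge|\xi-a|^2-2\langle\xi-a,\Xi(a)-a\rangle\\
&\ge r_0^2+c|a-\pi|^2-2\langle\xi-\pi,\Xi(\pi)-\pi\rangle-C\varepsilon|a-\pi|\\
&\ge r_0^2-2\langle\xi-\pi,\Xi(\pi)-\pi\rangle-C\varepsilon^2.
\end{align*}
The point $a=\pi\in G'$ gives the reverse inequality up to $C\varepsilon^2$. Thus $\dist(\xi,\Xi(G))$ and $\dist(\xi,\Xi(G'))$ both equal
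\begin{equation}
r_0+\langle\nu,\Psi(x^*)-x^*\rangle+O(\varepsilon^2).\label{eq:distexp}
\end{equation}

\emph{Step 2: tangency to the noise.}
Take two diffeomorphisms $\Psi_1,\Psi_2$, with associated $\varepsilon_i$ and $\Xi_i$. If $\dist(\xi,\Xi_1(G'))\le r<\dist(\xi,\Xi_2(G))$, then $w^r(s,\Psi_1\circ\Phi,\xi)\ge y'$ and $w^r(s,\Psi_2\circ\Phi,\xi)<y$. The indices may be exchanged. By \eqref{eq:distexp},
\begin{multline*}
\int_0^1\bigl|w^r(s,\Psi_1\circ\Phi,\xi)-w^r(s,\Psi_2\circ\Phi,\xi)\bigr|^2dr\\
\ge(y'-y)^2\Bigl(|\langle\nu,\Psi_1(x^*)-\Psi_2(x^*)\rangle|-C(\varepsilon_1^2+\varepsilon_2^2)\Bigr)
\end{multline*}
for small $\varepsilon_1,\varepsilon_2$. After enlarging $C$, the right side is nonpositive in all other cases, so the inequality always holds.

Let $\Psi_1,\Psi_2$ be independent copies of $\Phi_{0,\delta}$, driven by $L$ and $L'$. Taking expectations and using \eqref{eq:flow},
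\[
2v_\delta(s,\Phi,\xi)\ge(y'-y)^2\bigl(\E|Z_\delta|-C\delta\bigr),\qquad Z=\langle\sigma(x^*)^\top\nu,L-L'\rangle.
\]
The number $2^j\E|Z_{2^{-j}}|$ is the expected variation of $Z$ along the $j$th dyadic partition of $[0,1]$. It increases to the expected total variation. By \eqref{eq:var}, $Z$ has finite variation, and hence $\sigma(x^*)^\top\nu\in\Vc_{\rm fv}$.

\emph{Step 3: brackets.}
By Step~2, $\langle\xi-\pi(\xi),V(\pi(\xi))\rangle=0$ for a.e.\ $\xi\in A$ whenever $V=(D\Phi)^{-1}(\sigma\circ\Phi)v$ with $v\in\Vc$. These are the pull-backs by $\Phi$ of the fields in Assumption~\ref{HH}, so they satisfy the bracket condition. Apply Lemma~\ref{lem:bracket} to the countably many brackets formed from a basis of $\Vc$. It gives $\xi=\pi(\xi)$ for a.e.\ $\xi\in A$. Since $\dist(\cdot,G)>0$ on $A$, the set $A$ is null.

\emph{Step 4: change of coordinates.}
Let
\[
\mathcal N=\{(a,p)\in G'\times(\R^d\setminus\{0\}):\ \dist(a+\theta p,G)=\theta|p|\text{ for some }\theta>0\}.
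\]
Let $\mathcal N_0$ be the part of $\mathcal N$ where $|p|<1$ and $\theta=2$ is allowed. The map $(a,p)\mapsto a+p$ sends $\mathcal N_0$ into $A$. For two points of $\mathcal N_0$, monotonicity of $\partial\chi$ gives $\langle a+2p-a'-2p',a-a'\rangle\ge0$, and so
\[
|a-a'|\le2|(a+p)-(a'+p')|.
\]
Thus $\mathcal N_0$ is a Lipschitz image of a subset of $A$. Since $\mathcal N$ is the union of the sets $\{(a,jp):(a,p)\in\mathcal N_0\}$, $j\ge1$, it has zero $d$-dimensional Hausdorff measure.

The level sets for $\Phi'$ are $\Theta(G)$ and $\Theta(G')$, where $\Theta=\Phi'^{-1}\circ\Phi$. Suppose that they are at the same positive distance from $\xi$. Then the smooth function $|\xi-\Theta(\cdot)|^2$ attains its minimum over $G$ at some $a\in G'$. With $p=D\Theta(a)^\top(\xi-\Theta(a))\ne0$, Taylor's formula gives $\langle p,a'-a\rangle\le C|a'-a|^2$ for $a'\in G$ near $a$, hence for all $a'\in G$ with a larger $C$. This means $(a,p)\in\mathcal N$. Therefore
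\[
\xi=\Theta(a)+D\Theta(a)^{-\top}p
\]
lies in a smooth image of $\mathcal N$, which is Lebesgue null.

Finally, suppose that $r\mapsto w^r(s,\Phi',\xi)$ jumps at $r_0>0$, and choose rationals $y<y'$ strictly inside the jump. Both level sets are then at distance $r_0$ from $\xi$. So $\xi$ belongs to one of countably many null sets.
\end{proof}

\section{Uniqueness and Yosida Rates}\label{sec:uni}

\subsection{An integral inequality for the extremal value}

Fix $t<T$, $z\in\R^d$, and a smooth $\psi\ge0$ supported in $B_1(z)$. Write $\Phi_s=\Phi_{t,s}$, $N=N(t,z)$, and
\begin{gather*}
\tw(s,\xi)=w(s,\Phi_s(\xi)),\qquad \tw^r(s,\xi)=w^r(s,\Phi_s,\xi),\\
\tb(s,\xi,y)=D\Phi_s(\xi)^{-1}b(s,\Phi_s(\xi),y).
\end{gather*}
On $B_4(z)\times\R$, the function $\tb(s,\cdot,\cdot)$ is bounded by $MN$. Its Lipschitz constant there, denoted by $\ell_s$, is adapted and at most $CN^3$.

\begin{proposition}[Integral subsolution property]\label{prop:sub}
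We have
\begin{multline}
\int\psi\,w(t,\cdot)\,d\xi\le\E\int\psi\,\tw(T,\cdot)\,d\xi\\
+\E\int_t^T\!\!\int\Bigl[\psi\,f_\eta^+(s,\Phi_s,\tw)-\int_0^{\tw}\dv_\xi\bigl(\psi\,\tb(s,\cdot,y)\bigr)\,dy\Bigr]d\xi\,ds.\label{eq:sub}
\end{multline}
\end{proposition}

\begin{proof}
\emph{Step 1: regularization.}
We use a sup-convolution, as in the theory of viscosity solutions \cite{CIL}, with a kernel that is flat on a ball. Fix $0<\rho<1/3$, $r\in[\rho,2\rho]$ and $k\ge2C_1/\rho$, and set
\[
W(s,\xi)=W_r(s,\xi)=\max_{\xi'}\bigl[\tw(s,\xi')-k(|\xi-\xi'|-r)_+\bigr].
\]
This function is bounded and $k$-Lipschitz in $\xi$ and in $r$. A maximizer $\xi^*$ satisfies $|\xi^*-\xi|\le r+2C_1/k\le3\rho$, and at $(s,\xi)$
\begin{equation}
\tw\le\tw^r\le W\le\tw(s,\xi^*)\le\tw^{r+2C_1/k}\le\tw^{3\rho}.\label{eq:order}
\end{equation}
Set $\nabla W=0$ where $W(s,\cdot)$ is not differentiable. The inequality $W_r(s,\xi+a)\le W_{r+|a|}(s,\xi)$ gives $|\nabla W_r|\le\partial_rW_r$ for a.e.\ $r$. Hence
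\begin{equation}
\int_\rho^{2\rho}|\nabla W_r|\,dr\le\tw^{3\rho}-\tw.\label{eq:coarea}
\end{equation}
Define
\begin{align*}
\kappa(s,\xi)&=\ell_s\bigl(3\rho+\tw^{r+2C_1/k}-\tw^r\bigr)(s,\xi),\\
f_\rho(s,\xi)&=\max\{f_\eta^+(s,\Phi_s(\xi'),y):|\xi'-\xi|\le3\rho,\ \tw(s,\xi)\le y\le\tw^{3\rho}(s,\xi)\}.
\end{align*}

\emph{Step 2: the inequality at one point.}
Almost every $s$ is a Lebesgue point of $b(\cdot,x,y)$ and $f(\cdot,x,y)$ for all $(x,y)$, by the Lipschitz condition, and a point of approximate continuity of $H$. Fix such an $s$, the noise up to time $s$, a point $\xi\in B_1(z)$, and a maximizer $\xi^*$. Subtract $k(|\xi-\xi^*|-r)_+$ from \eqref{eq:step}:
\[
W(s,\xi)\le\E\Bigl[W(s+\delta,\xi+\xi_{s+\delta}-\xi^*)+\int_s^{s+\delta}F_\tau\,d\tau\Bigr].
\]
By \eqref{eq:speed}, this gives, for every $s$,
\begin{equation}
W(s,\xi)\le\E_sW(s+\delta,\xi)+C_k\,\delta\,\E_sN.\label{eq:crude}
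\end{equation}
The maximizing solution is right-continuous and starts at $Y_s=\tw(s,\xi^*)$. By \eqref{eq:ode} and the choice of $s$, almost surely
\[
\frac{\xi_{s+\delta}-\xi^*}{\delta}\longrightarrow\beta:=\tb(s,\xi^*,\tw(s,\xi^*)),\qquad
\limsup_{\delta\downarrow0}\frac1\delta\int_s^{s+\delta}F_\tau\,d\tau\le f_\rho(s,\xi).
\]
Since $W$ is bounded and Lipschitz, \eqref{eq:speed} and dominated convergence give
\begin{equation}
W(s,\xi)\le\E_sW(s+\delta,\xi+\delta\beta)+\delta f_\rho(s,\xi)+o(\delta).\label{eq:fine}
\end{equation}
Moreover, \eqref{eq:order} gives $|\beta-\tb(s,\xi,W(s,\xi))|\le\kappa(s,\xi)$.

\emph{Step 3: integration.}
Let
\[
\varepsilon_\delta(s,\xi)=\frac1\delta\sup_{|\beta'|\le MN}\bigl|W(s,\xi+\delta\beta')-W(s,\xi)-\delta\langle\beta',\nabla W(s,\xi)\rangle\bigr|.
\]
Then $\varepsilon_\delta\le2kMN$, and $\varepsilon_\delta\to0$ a.e.\ by Rademacher's theorem. Omitting the argument $\xi$, set
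\begin{multline*}
\mathcal R_\delta(s)=f_\rho(s)+\E_s\Bigl[\frac{W(s+\delta)-W(s)}\delta+\langle\tb(s,W(s)),\nabla W(s+\delta)\rangle\\
+\kappa(s)|\nabla W(s+\delta)|+\varepsilon_\delta(s+\delta)\Bigr].
\end{multline*}
This expression no longer involves $\xi^*$. By \eqref{eq:fine}, $\liminf_{\delta\downarrow0}\mathcal R_\delta\ge0$ a.e. By \eqref{eq:crude}, $\mathcal R_\delta\ge-C_k\E_sN^3$. Fatou's lemma yields
\[
\liminf_{\delta\downarrow0}\E\int_t^{T-\delta}\!\!\int\psi\,\mathcal R_\delta\,d\xi\,ds\ge0.
\]
Put $I(s)=\E\int\psi W(s)\,d\xi$. By \eqref{eq:crude}, $I(s)+C_ks$ is nondecreasing. So the difference quotients contribute $I(T-)-I(t+)\le I(T)-I(t)$ in the limit. For the gradient terms, use continuity of translations in $L^1(ds\,d\xi)$ and dominated convergence in $\omega$. We obtain
\begin{equation}
I(t)\le I(T)+\E\int_t^T\!\!\int\psi\bigl[\langle\tb(s,\xi,W),\nabla W\rangle+\kappa|\nabla W|+f_\rho\bigr]d\xi\,ds.\label{eq:I}
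\end{equation}
Since $W$ and $\tb$ are Lipschitz,
\[
\int\psi\,\langle\tb(s,\xi,W),\nabla W\rangle\,d\xi=-\int\!\!\int_0^W\dv_\xi\bigl(\psi\,\tb(s,\cdot,y)\bigr)\,dy\,d\xi.
\]
This is the chain rule when $\tb$ is smooth in $\xi$, and follows in general by mollifying $\tb$.

\emph{Step 4: the error term.}
Average \eqref{eq:I} over $r\in[\rho,2\rho]$. By \eqref{eq:coarea},
\[
\frac1\rho\int_\rho^{2\rho}\kappa|\nabla W|\,dr\le CN^3\Bigl(3+\frac{\omega_k}{\rho}\Bigr)(\tw^{3\rho}-\tw),\qquad
\omega_k=\sup_{\rho\le r\le2\rho}\bigl(\tw^{r+2C_1/k}-\tw^r\bigr).
\]
Proposition~\ref{prop:nojump} gives $\omega_k\to0$ for a.e.\ $(s,\omega,\xi)$ as $k\to\infty$. By \eqref{eq:order}, replacing $W$ by $\tw$ in the remaining terms changes their integrands by at most $CN^3(\tw^{3\rho}-\tw)$. Let $k\to\infty$ and then $\rho\downarrow0$. Upper semicontinuity gives $\tw^{3\rho}\downarrow\tw$ and $f_\rho\downarrow f^+_\eta(s,\Phi_s,\tw)$ at every point. Dominated convergence proves \eqref{eq:sub}.
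\end{proof}

\paragraph{Role of the bracket condition.}
It enters this proof only through $\omega_k\to0$. Without it, the term containing $\omega_k$ survives and allows a jump of $w$ to move at a speed other than the Rankine--Hugoniot speed.

\subsection{The $L^1$ estimate}

For a function $p$ on $\R^d$, write $\|p\|_*=\sup_z\int_{B_1(z)}|p|\,dx$.

\begin{lemma}[Width of the source]\label{lem:source}
We have $\|a^+_\eta-a^-_\eta\|_*\le C\eta$ for $0\le\eta\le1$.
\end{lemma}

\begin{proof}
By monotonicity in $\eta$ we may assume $\eta>0$. Let $R=2\sqrt d\,\eta$ and
\[
Q(x)=\sum_{i=1}^d\bigl(\phi(x+Re_i)+\phi(x-Re_i)-2\phi(x)\bigr),
\]
where $(e_i)$ is the standard basis. Subtract from $\phi$ an affine function supporting it at $x$. The result lies between $0$ and $Q(x)$ on the convex hull of the points $x\pm Re_i$, which contains $B_{2\eta}(x)$. Its subgradients on $B_\eta(x)$ therefore have norm at most $Q(x)/\eta$. Thus $a^+_\eta-a^-_\eta\le2\eta+2|\varrho|Q/\eta$. The integral of the $i$th second difference over any segment parallel to $e_i$ telescopes and is at most $2MR^2$. Hence $\|Q\|_*\le C\eta^2$.
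\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Existence is in Lemma~\ref{lem:ext}. Replacing $Y$ by $-Y$ gives a system of the same form. So $u^-_\eta$ satisfies the reverse of \eqref{eq:sub}, with $f_\eta^-$ in place of $f^+_\eta$. Set
\[
p_\eta=u^+_\eta-u^-_\eta\ge0,\qquad q(s,x)=(a^+_\eta-a^-_\eta)(x+H_s).
\]
Let $\psi$ be the translate to $z$ of a fixed cutoff equal to one on $B_{1/2}(0)$. Subtract the two inequalities. Since $p_\eta(T,\cdot)=2\eta$,
\[
\int\psi\,p_\eta(t,\cdot)\,d\xi\le C\eta+C\,\E\int_t^T\!\!\int_{B_1(z)}N^3(p_\eta+q)(s,\Phi_s(\xi))\,d\xi\,ds.
\]
On $B_1(z)$ we have $|\det D\Phi_s|\ge N^{-d}$, and $\Phi_s(B_1(z))$ lies in a ball of radius $N$. The inner integral is therefore at most $CN^{3+2d}\|(p_\eta+q)(s,\cdot)\|_*$. By \eqref{eq:flow} and Lemma~\ref{lem:source},
\[
\|p_\eta(t,\cdot)\|_*\le C\eta+C\int_t^T\|p_\eta(s,\cdot)\|_*\,ds.
\]
Gronwall's lemma gives
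\begin{equation}
\sup_{t\le T}\|p_\eta(t,\cdot)\|_*\le C\eta,\qquad0\le\eta\le1,\label{eq:L1}
\end{equation}
with $C$ independent of $H$. Part (a) is the case $\eta=0$. Part (b) follows from \eqref{eq:sand} with $e_\lambda=p_{M\lambda}$.

For (c), let $(X,Y)$ be a solution from $(t,x)$ and let $|\bar x-x|\le r$. Solve \eqref{eq:F} from $\bar x$ with the same $Y$, and call the result $\bar X$. Since $\sigma$ is constant, $|\bar X-X|\le e^{MT}r$. Hence $(\bar X,Y)$ is a $C_2r$-solution from $(t,\bar x)$, where $C_2=(1+M)e^{MT}$ and $r\le1/C_2$. Consequently, $p_0(t,x)\ge1/j$ implies $p_{C_2r}(t,\cdot)\ge1/j$ on $B_r(x)$. By \eqref{eq:L1}, a disjoint family of such balls centered in a fixed bounded set has at most $Cjr^{1-d}$ members. So $\{p_0(t,\cdot)\ge1/j\}$ has locally finite $(d-1)$-dimensional Hausdorff measure for each $j$.
\end{proof}

\begin{remark}[The order one is optimal]
Take $d=1$, $\sigma=\varrho=1$, $b=f=g=H=0$ and $\phi(x)=x_+$. The difference $\phi'-\phi_\lambda'$ is nonnegative, is supported in $[0,\lambda]$, and has integral $\lambda/2$. For $\lambda\le1/2$, the error at time $0$ has integral at least $\frac\lambda2\int_0^TP(|L_s|\le1/2)\,ds$ over $[-1,1]$.
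\end{remark}

\subsection{Strong solutions}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
We make the system order-preserving by a linear change of the backward variable, and then use a monotone iteration as in \cite{AntonelliHamadene}.

\emph{Step 1: change of variable.}
Redefine $b_d$ for $|y|>C_0$ by continuing it affinely in $y$ with slope $c$. The solutions do not change, since $|Y|\le C_0$ whatever the drift. The first $d-1$ coordinates of $X$ are determined by the noise. For $k\ge M$, put $\widehat Y=Y+kX^d$ and
\begin{gather*}
\widehat b(s,x,y)=b_d(s,x,y-kx_d),\qquad\widehat f(s,x,y)=(f-kb_d)(s,x,y-kx_d),\\
\widehat g(x)=g(x)+kx_d.
\end{gather*}
Since $L$ is a martingale, the system for $(X,\widehat Y)$ has these Lipschitz coefficients and the same source. The function $\widehat b$ is nondecreasing in $y$, and $\widehat g$ is nondecreasing in $x_d$. The difference quotients of $\widehat f$ in $x_d$ are at least $ck^2-2Mk-M$. Fix $k$ so that this number is nonnegative.

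\emph{Step 2: iteration.}
Let $\mathcal X(\widehat Y)$ be the solution of the forward equation with input $\widehat Y$. Let $\mathcal Y^\pm(X)$ be the solution of the backward equation with input $X$ and source $a_0^\pm(X+H)$. The last coordinate of $\mathcal X$ is nondecreasing in $\widehat Y$. Indeed, the difference of two outputs solves a linear equation with nonnegative forcing, whose stochastic exponential is positive because its driver has jumps at least $-1/2$. The maps $\mathcal Y^-\le\mathcal Y^+$ are nondecreasing in $X^d$, by linearizing $\widehat f$ in $y$.

Let $Y^0_s=\|g\|_\infty+(T-s)M_f$, let $X^0$ solve \eqref{eq:F} with $Y^0$, and put $\widehat Y^0=Y^0+kX^{0,d}$. Then $X^0=\mathcal X(\widehat Y^0)$ and $\mathcal Y^+(X^0)\le\widehat Y^0$. Every solution on the given basis has $Y\le Y^0$, hence $X^d\le X^{0,d}$ and $\widehat Y\le\widehat Y^0$. It also satisfies $\widehat Y\le\mathcal Y^+(\mathcal X(\widehat Y))$. So the sequence
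\[
\widehat Y^{n+1}=\mathcal Y^+(\mathcal X(\widehat Y^n))
\]
decreases and dominates every solution. Starting from $-Y^0$ and using $\mathcal Y^-$ gives an increasing sequence, which lies below the first one and below every solution.

Both sequences converge in $L^2(ds\otimes P)$, and their forward components converge monotonically. Being monotone and semicontinuous, $a_0^+$ is right-continuous and $a_0^-$ is left-continuous in $x_d$. Thus the limits $(X^\pm,\widehat Y^\pm)$ are solutions. All iterates are adapted to the noise, and so are the limits.

\emph{Step 3: the limits agree.}
Since $x\notin\Ec_t$, we have $\widehat Y^+_t=\widehat Y^-_t$. Linearizing $\widehat f$ in $y$ gives a bounded positive process $\Lambda$ such that
\begin{multline*}
0=\E\Bigl[\Lambda_T\bigl(\widehat g(X_T^+)-\widehat g(X_T^-)\bigr)
+\int_t^T\Lambda_s\bigl(\widehat f(s,X^+_s,\widehat Y^-_s)-\widehat f(s,X^-_s,\widehat Y^-_s)\bigr)ds\\
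+\int_t^T\Lambda_s\bigl(a_0^+(X^+_s+H_s)-a_0^-(X^-_s+H_s)\bigr)ds\Bigr].
\end{multline*}
The three differences are nonnegative, so they vanish. Hence $\widehat Y^+=\widehat Y^-$, then $X^+=X^-$, and $a_0^+=a_0^-$ a.e.\ along $X^++H$.
\end{proof}

\section{Necessity and Exceptional States}\label{sec:sharp}

We prove Theorem~\ref{thm:sharp}. Throughout, $T=1$, $f=\varrho=0$, and $\theta_R$ is the projection of $\R$ onto $[-R,R]$.

\subsection{A direction of finite variation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
There is a unit vector $n$ such that $Z=\langle n,\sigma L\rangle$ has finite variation. Its variation process $V$ is an integrable subordinator, so $V_s/s$ is a backward martingale. By the maximal inequality, for some $a>0$,
\[
P(V_s\le as\text{ for all }s\le1)\ge9/10.
\]
Take $a'=2(a+2)$, $b=a'\theta_1(y)n$ and $g(x)=\theta_1(\langle n,x\rangle)$. Only the component $\xi=\langle n,X\rangle$ matters. Suppose $\langle n,x\rangle\ge-1$.

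Let $\xi^0$ start at $\langle n,x\rangle$ with noise $Z$. Give it drift $a+2$ until $\tau=\inf\{s:\xi^0_s<2s-1\}$, and drift $-a'$ afterwards. On $\{s<\tau\}$, with conditional probability at least $9/10$ it stays above this line and ends in $[1,\infty)$. Hence $Y^0_s=\E[\theta_1(\xi_1^0)|\Fc_s]$ is at least $4/5$ on this event, and likewise $Y^0_0\ge4/5$. It follows that $a'Y^0$ dominates the drift of $\xi^0$ at all times. The iteration
\[
\xi^{j+1}_s=\langle n,x\rangle+\int_0^sa'Y^j_\tau\,d\tau+Z_s,\qquad Y_s^{j+1}=\E[\theta_1(\xi_1^{j+1})|\Fc_s]
\]
therefore increases to a solution with $Y_0\ge4/5$. If $\langle n,x\rangle\le1$, the mirror argument gives a solution with $Y_0\le-4/5$. So $\Ec_0$ contains the slab $|\langle n,x\rangle|\le1$.
\end{proof}

\subsection{A hypoelliptic diffusion}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
The fields $\partial_1$ and $\sin^2x_1\,\partial_2$ satisfy the bracket condition, since
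\[
[\partial_1,[\partial_1,\sin^2x_1\,\partial_2]]=2\cos(2x_1)\,\partial_2.
\]
Take $g(x)=\theta_4(4x_2)$ and $b=(0,a\theta_4(y))$, with $a$ large.

\emph{Step 1: a barrier.}
Let $F$ be smooth, concave and nondecreasing on $[0,\infty)$, with $F(\zeta)=\zeta$ on $[0,1]$ and $F$ constant on $[2,\infty)$. For $0<s\le1$ and $x_2\ge0$, set
\[
\mu=s+|\sin x_1|^3,\qquad\zeta=x_2/\mu,\qquad G(x_2)=2-e^{-x_2^{1/3}},\qquad U=G(x_2)F(\zeta).
\]
Then $0\le U\le4$, $U(1,\cdot)\le g$, and $U=0$ on $\{x_2=0\}$. We claim that, for $x_2>0$,
\begin{equation}
\partial_sU+\tfrac12\partial_1^2U+\tfrac12\sin^4x_1\,\partial_2^2U+aU\partial_2U\ge0.\label{eq:barrier}
\end{equation}
We have $U\partial_2U\ge G'F^2+FF'/\mu$. The other terms split into three groups.

The first is $GF'(\partial_s\zeta+\frac12\partial_1^2\zeta)\ge-CF'\zeta/\mu$. It is at least $-CFF'/\mu$, because $\zeta\le2F$ where $F'\ne0$.

The second is $\frac12GF''\bigl((\partial_1\zeta)^2+\mu^{-2}\sin^4x_1\bigr)$. It vanishes unless $1\le\zeta\le2$. There $F\ge1$ and $x_2\le2\mu\le4$, and its absolute value is at most
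\[
C\mu^{-2}\sin^4x_1\le C\mu^{-2/3}\le CG'F^2.
\]

The third is $\frac12\sin^4x_1\,(G''F+2G'F'/\mu)$, where $G''=-\frac13G'\,(2x_2^{-1}+x_2^{-2/3})$. If $\zeta\le1$, then $x_2\le2$ and $G''F+2G'F'/\mu=(x_2G''+2G')/\mu\ge0$. If $\zeta\ge1$, then $\sin^4x_1\le1\wedge x_2^{4/3}$, and the group is at least $-G'F^2$. Thus \eqref{eq:barrier} holds for large $a$.

\emph{Step 2: comparison.}
Suppose that every $\Ec_t$ is empty. Then $u=u_0^+=u_0^-$ is continuous and $Y_s=u(s,X_s)$. By symmetry $u$ is odd in $x_2$, so it vanishes on $\{x_2=0\}$. Follow a solution from $(t,x)$, with $t>0$ and $x_2>0$, until it reaches $\{x_2=0\}$ or time $1$. The derivative $\partial_2U$ is bounded for $s\ge t$. By It\^o's formula and \eqref{eq:barrier},
\[
\exp\Bigl(a\int_t^s\partial_2U(\tau,X_\tau)\,d\tau\Bigr)\bigl(U(s,X_s)-Y_s\bigr)
\]
is a bounded submartingale up to this time, with nonpositive final value. Hence $u\ge U$. In particular $u(s,(0,s))\ge1$ for all $s\in(0,1]$, while $u(0,(0,0))=0$. This contradicts continuity.
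\end{proof}

\subsection{A pure-jump noise that follows a Lipschitz curve}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(c)]
\emph{Step 1: the noise.}
Set $z_0=1$, $r_k=2^{-k-2}z_{k-1}$ and $z_k=2^{-k}r_k^2$ for $k\ge1$. These are powers of two, so the lattices $z_k\mathbb Z$ increase. Let $S^k$ be independent symmetric random walks with steps $\pm z_k$ and jump rate $1/z_k$, and put
\[
L=\sum_{k\ge1}S^k\,\bigl(1,(-1)^k\bigr).
\]
For $v\ne0$ we have $\int|\langle v,e\rangle|\Pi(de)=\sum_k|v_1+(-1)^kv_2|=\infty$. Thus $\Vc=\R^2$.

\emph{Step 2: the curve.}
Let $\gamma_0=0$. Define $\gamma_k(x)=\gamma_{k-1}(a)+(-1)^k(x-a)$ when $a\in z_{k-1}\mathbb Z$ and $|x-a|\le r_k$, and interpolate affinely between these intervals. Then
\[
\Lip\gamma_k\le\max\Bigl\{1,\frac{\Lip\gamma_{k-1}+2^{-k-1}}{1-2^{-k-1}}\Bigr\},
\]
so the Lipschitz constants are bounded. The functions $\gamma_k$ converge to an odd Lipschitz function $\gamma$ that agrees with $\gamma_k$ on $z_k\mathbb Z$. Put $\ell(x)=x_2-\gamma(x_1)$. We claim that
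\begin{equation}
\E|\ell(L_{s+\delta})-\ell(L_s)|\le C_*\delta,\qquad0\le s\le s+\delta\le1.\label{eq:fv}
\end{equation}

Let $L^{(k)}$ be the $k$th partial sum of $L$. By construction, $\ell(L^{(k)})=\ell(L^{(k-1)})$ whenever $|S^k|\le r_k$. For $k\le n$, a jump of $S^k$ thus leaves $\ell(L^{(n)})$ unchanged if $|S^j|\le r_j/2$ just before it for all $j\ge k$. By Chebyshev's inequality, this condition fails at a given time with probability at most $\sum_{j\ge k}4z_j/r_j^2=2^{3-k}$. In any case the change is at most $Cz_k$. So the expected variation of $\ell(L^{(n)})$ on $[s,s+\delta]$ is at most $\sum_k(\delta/z_k)\,Cz_k\,2^{3-k}$. Letting $n\to\infty$ proves \eqref{eq:fv}.

\emph{Step 3: a control problem.}
Let $G(r)=\sqrt{1+r^2}$, $g=G'\circ\ell$ and $b=(0,a\theta_1(y))$, with $a>2+4C_*$. Let $V(s)$ be the supremum, over all bases and all progressive square-integrable $\beta$, of
\[
J_s(\beta)=\E\Bigl[G\Bigl(\ell(L_1-L_s)+\int_s^1\beta_\tau\,d\tau\Bigr)-\frac1{2a}\int_s^1\beta_\tau^2\,d\tau\Bigr].
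\]
It is finite. Put $X=L-L_s+(0,\int_s^\cdot\beta)$ and $Y=\E[g(X_1)|\Fc_\cdot]$. The $L^2$ gradient of $J_s$ is $Y-\beta/a$, and it is Lipschitz in $\beta$. It must tend to zero along a maximizing sequence, since otherwise a gradient step would exceed the supremum. Lemma~\ref{lem:comp} therefore gives a solution from $(s,0)$ with $J_s(aY)=V(s)$.

Use the restriction of $aY$ to $[s+\delta,1]$ as a competitor for $V(s+\delta)$. The pair $(L_1-L_{s+\delta},L_1-L_s)$ has the law of $(L_{1-s-\delta},L_{1-s})$, and $G$ is $1$-Lipschitz. By \eqref{eq:fv},
\[
V(s)\le V(s+\delta)+C_*\delta+a\,\E\int_s^{s+\delta}|Y_\tau|\,d\tau.
\]
In particular, $V(s)+(C_*+a)s$ is nondecreasing.

Suppose that $0\notin\Ec_s$ for all $s$. The symmetry $(X,Y,L)\mapsto-(X,Y,L)$ forces $Y_s=0$, so the last term above is $o(\delta)$ by right-continuity. Then $V'\ge-C_*$ a.e., and $V(0)\le V(1)+C_*=1+C_*$. But $\beta\equiv a$ gives $V(0)\ge a/2-C_*$. This contradicts the choice of $a$.
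\end{proof}

\section{Conclusion}\label{sec:conc}

For a scalar backward variable entering the drift, under Assumptions~\ref{HN} and~\ref{HD}, H\"ormander's condition on the infinite-variation part of the noise makes the value unique from almost every state, on every horizon. The same estimate gives the optimal Yosida rate in $L^1_{\rm loc}$ for any deterministic measurable shift. For additive noise the condition is necessary and sufficient. The two examples show that ``almost every'' cannot be replaced by ``every''.

Several questions are not settled here. We do not know whether the trajectory is unique from almost every state without Assumption~\ref{HS}, or whether exceptional states can occur when brackets of length two suffice. We have no necessary condition for state-dependent $\sigma$. Vector-valued $Y$ would require a substitute for the extremal values.

\end{document}
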